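\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pl}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gain}{\mathrm{gain}}

\title{Critical Learning Periods under Detailed Balance:\\ An Architecture-Independent Aging Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two tasks can have the same solution, and yet training on one can damage the ability to learn the other. We prove that no architecture with bounded loss avoids this effect when it is trained by the Metropolis algorithm or, with bounded gradients, by Langevin diffusion. We construct tasks that a suitable model learns quickly from scratch. If their inputs are first blurred, and the blur is lifted in sufficiently fine steps over a random time up to $A$, then every such learner needs time $\Omega(A/B)$ to recover. Here $B$ is the range of the loss divided by the temperature, plus the information in the initial weights. For the diffusion, this is tight up to logarithmic factors. The bound extends to minibatch SGD with weight decay, added Gaussian noise and a sufficiently small step size. These results are unconditional, but the input length grows with $A$. Assuming indistinguishability obfuscation and one-way functions, a single family of tasks with polynomial-length inputs gives the SGD bound for all efficient networks.
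\end{abstract}

\section{Introduction}

A network that spends its first epochs on blurred images may never catch up with one that saw sharp images from the start \cite{ars}. Achille, Paolini, Mbeng and Soatto \cite{apms} developed a theory in which tasks have a complexity and a distance, and singled out these \emph{critical periods} as something their distance does not explain. The blurred task is as close as can be to the sharp one, yet fine-tuning fails. Since such failures appear in many architectures, optimizers and animal species, they suggested that the cause lies in complexity and information, and left it open. Is there such a cause, or could a better architecture remove the effect? How long must recovery take?

We answer these questions, in the worst case over tasks, for training schemes in or near detailed balance.

\begin{enumerate}
\item We define the \emph{plasticity} of a learner, which bounds how far any amount of fine-tuning can move it. If the tasks seen in training form a martingale, plasticity is paid for out of the initial value of the Lagrangian of \cite{apms}. This budget $B$ is never replenished (Section~\ref{sec:plasticity}).

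\item We prove an \emph{aging law} (Theorem~\ref{thm:aging}). On a family of easy tasks, after a blur that is lifted finely over a time up to $A$, a further time $S$ of training saves only an $O(BS/A)$ fraction of the loss of random guessing, up to a small error. This holds for the Metropolis algorithm and Langevin diffusion, for every model with bounded loss (and, for the diffusion, bounded gradient), with any number of parameters. It extends to noisy minibatch SGD with small steps (Theorem~\ref{thm:sgd}).

\item We construct a model that attains the law. On our family, for the diffusion and for small-step noisy SGD, the least budget that permits recovery in time $S$ is $A/S$ up to logarithmic factors (Corollary~\ref{cor:sharp}).

\item The inputs of these tasks have one block per level of blur. Assuming indistinguishability obfuscation and one-way functions, we compress them. One family then defeats all efficient networks trained by small-step noisy SGD, including networks much larger than their input (Theorem~\ref{thm:io}).
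\end{enumerate}

\noindent The tasks are constructed, and we make no claim about natural images. Momentum, adaptive step sizes and re-initialization are not covered.

\subsubsection*{Organization of the paper}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:plasticity} treats general sequences of tasks. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds, and Section~\ref{sec:io} shortens the inputs. All proofs are in the appendix.

\subsubsection*{Related work}

Reachability of tasks under a diffusion model of SGD was studied in \cite{ams,apms}. Critical periods have been analyzed in deep linear networks \cite{kleinman}. The related loss of plasticity in continual learning \cite{dohare} has been traced to invariant manifolds of frozen or cloned units, from which noise is observed to escape \cite{joudaki}. Thermodynamic accounts of continual learning appear in \cite{kim,okanohara}. To our knowledge, none of these works bounds the recovery time of a noisy learner for all architectures at once.

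Universal results are known in the positive direction. From a prescribed initialization, gradient descent on a suitable model simulates any statistical query algorithm \cite{abbe}, and our upper bound uses this idea. For a \emph{fixed} input distribution, Feldman \cite{feldman} turns any such algorithm into a local search that succeeds from every starting point. Our tasks therefore vary the input distribution. They also use the hardness of parities for statistical queries \cite{kearns,blum}.

Several tools are borrowed. The time-averaged Fisher information of Langevin algorithms with a fixed target is bounded in \cite{bala}, using the interpolation of \cite{vw}. That Gaussian noise hides minibatch noise is exploited in \cite{das}. Links between learning and dissipation are developed in \cite{still,goldt}, and relaxation times proportional to age are familiar in glasses \cite{bouchaud}. Section~\ref{sec:io} uses punctured programs \cite{sw}, much as in traitor tracing \cite{bz}. The new ingredient is a deficit that forces the learner to keep dissipating in order to stay ready, while supplying it with no energy.

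\section{Preliminaries and nomenclature}\label{sec:prelim}

A \emph{task} $\D$ is a distribution of pairs $(x,y)$, with $x$ in a finite set and $y\in\{\pm1\}$. A \emph{model} is a family $p_w(y|x)$ with $\sum_y p_w(y|x)\le1$, for example a softmax that may have a spare class. Its loss is $\ell_w(x,y)=-\log p_w(y|x)$, and $L_\D(w)=\E_\D\,\ell_w$. We always assume $0\le \ell_w\le M$. Performance is measured by
\[
\gain_\D(w)=\Big(1-\frac{L_\D(w)}{\log 2}\Big)_+\in[0,1],
\]
which is $0$ for random guessing and $1$ for perfect prediction.

Fix a pre-distribution $P$ on the weights and a temperature $\beta\in(0,1]$. The Lagrangian of \cite{apms}, normalized per example, is
\[
C_\beta(\D;P,Q)=\E_{w\sim Q}L_\D(w)+\beta\,\KL{Q}{P}.
\]
It is minimized by the Gibbs distribution $\pi_\D\propto Pe^{-L_\D/\beta}$.

\begin{definition}
The \emph{budget} of a learner whose initial weights have law $Q_0$ is
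\[
B=\frac M\beta+\KL{Q_0}{P}.
\]
\end{definition}

\noindent Thus $\beta B$ bounds the initial Lagrangian on every task. We assume $B<\infty$. If the weights are initialized from $P$, then $B=M/\beta$, however many there are.

We write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Recall that $H$ is a metric that decreases under Markov kernels, and that $H^2\le\mathrm{KL}$ and $H^2\le2\,\TV$. For $0\le f\le1$,
\begin{equation}\label{eq:hell}
\E_{Q'}f\le2\,\E_Qf+2H^2(Q,Q').
\end{equation}

\subsection{Training schemes}

\paragraph{Langevin diffusion.} Here $w\in\R^k$ and $P=N(0,\lambda^2I)$. The gradient $\nabla\ell_w$ has norm at most $G$ and is $\Lambda$-Lipschitz in $w$. With weight decay $\gamma=\beta/\lambda^2$, the weights evolve in time $r$ by
\[
dw=-\big(\nabla L_\D(w)+\gamma w\big)\,dr+\sqrt{2\beta}\,dW .
\]

\paragraph{Metropolis algorithm.} Here $w$ ranges over any finite set, on which $P$ is positive. At the times of a rate-one Poisson clock, a proposal $w'$ is drawn from a fixed kernel $\Gamma(w,\cdot)$ that is reversible for $P$. The resulting jump rates are
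\[
J_\D(w,w')=\Gamma(w,w')\min\big\{1,e^{-(L_\D(w')-L_\D(w))/\beta}\big\}.
\]
Proposals need not be local, and the model need not be differentiable.

Both schemes are in \emph{detailed balance}: their transition kernels $K_r$ are self-adjoint in $L^2(\pi_\D)$. For them we set $\Theta_0=\max\{2,M,G,1/\beta\}$, omitting $G$ for Metropolis.

\paragraph{Noisy SGD.} The assumptions are those of the diffusion. Step $j$ computes the average gradient $g_j$ on $b$ fresh examples, draws $\xi_j\sim N(0,I)$, and sets
\[
w\leftarrow e^{-\gamma\eta}\,w-\frac{1-e^{-\gamma\eta}}{\gamma}\,g_j+\lambda\sqrt{1-e^{-2\gamma\eta}}\;\xi_j .
\]
Any update that shrinks the weights by a factor in $(0,1)$, takes a gradient step and adds isotropic Gaussian noise can be written in this form. A step counts as time $\eta\le1$. We interpolate it by $dw=-(g_j+\gamma w)\,dr+\sqrt{2\beta}\,dW$. The \emph{size} of the learner is
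\[
\Theta=\max\{\Theta_0,\,k,\,b,\,\Lambda,\,\lambda,\,1/\lambda,\,\KL{Q_0}{P}\}.
\]
The size of a diffusion is defined in the same way, without $b$.

\section{Plasticity of a Learner}\label{sec:plasticity}

We describe the state of a learner by the law $Q$ of its weights.

\begin{definition}
The \emph{plasticity} $\Pl_\D(Q)$ is the Dirichlet form of the training scheme, evaluated at $\sqrt{dQ/d\pi_\D}$. For the diffusion it is a relative Fisher information,
\[
\Pl_\D(Q)=\frac1{4\beta}\,\E_Q\Big\|\nabla L_\D+\beta\nabla\log\frac{dQ}{dP}\Big\|^2,
\]
and we use the same formula for noisy SGD. For Metropolis it is
\[
\Pl_\D(Q)=\frac12\sum_{w,w'}\Big(\sqrt{Q(w)J_\D(w,w')}-\sqrt{Q(w')J_\D(w',w)}\Big)^2 .
\]
\end{definition}

\noindent Under detailed balance, plasticity at one instant controls all later training on the same task.

\begin{proposition}\label{prop:speed}
For the diffusion and for Metropolis on a fixed task $\D$, and for all $S\ge0$,
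\[
H^2(Q,QK_S)\le2S\,\Pl_\D(Q).
\]
\end{proposition}

A plastic learner is lowering its Lagrangian, and it cannot do so forever. A change of task can help, by raising the loss and giving the learner something to descend again. Some changes do not.

\begin{definition}
A random sequence of tasks $\D^1,\dots,\D^m$ is \emph{fair} if $\E[\D^{j}\mid \D^1,\dots,\D^{j-1}]=\D^{j-1}$ for $j\ge2$.
\end{definition}

\begin{example}
Let $\D$ be a random task whose features are disclosed one at a time. The conditional expectations of $\D$ given the first $j$ features form a fair sequence. By contrast, a sequence of independently relabeled tasks is not fair.
\end{example}

\begin{proposition}[Plasticity is not replenished]\label{prop:budget}
Train for time $\eta$ on each task of a fair sequence, and let $A=m\eta$. Let $\D(r)$ be the task in use at time $r$, and let $Q_r$ be the law of the weights given the tasks. For the diffusion and for Metropolis,
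\[
\E\int_0^A\Pl_{\D(r)}(Q_r)\,dr\le\frac B4 .
\]
For noisy SGD with step $\eta$, the same quantity is at most $B/2+\Theta^{c}\eta A$, where $c$ is an absolute constant.
\end{proposition}

\noindent At a typical age up to $A$, plasticity is therefore of order $B/A$ at most. This would be harmless if the learner were by then near a good solution. We next construct tasks for which it cannot be.

\section{Close Tasks that are Hard to Reach}\label{sec:lower}

Fix \emph{keys} $s_1,\dots,s_m\in\{\pm1\}^d$. An input $x=(X,u)$ consists of an image $X$, made of $m$ blocks of $d$ pixels, and a string $u\in\{\pm1\}^d$. Pixels take values $\pm1$, and later blocks play the role of finer details. Under the distribution $\mu_j$, all coordinates are independent, $u$ is uniform, and
\begin{equation}\label{eq:means}
\E X_{v,i}=\begin{cases}s_{v,i}/2&\text{if }v\le j,\\0&\text{if }v>j.\end{cases}
\end{equation}
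Let $\chi_s(u)=\prod_{i:\,s_i=-1}u_i$. For $1\le j\le t\le m$, define the task
\[
\D_{j,t}:\qquad x\sim\mu_j,\quad y=\chi_{s_t}(u).
\]
We call $\D_t=\D_{t,t}$ a \emph{sharp} task. The task $\D_{j,t}$ is a \emph{blurred} version of it: blocks after the $j$-th are replaced by noise, and the labels are untouched.

All these versions have the same conditional distribution $p(y|x)$. In the large-sample regime where \cite{apms} identifies this distribution with the minimal sufficient statistic, their Kolmogorov distance is $O(1)$ in both directions.

Sharp tasks are also easy. Binary search finds the last block with a nonzero mean, and that block spells out $s_t$. This takes
\[
q=\lceil\log_2m\rceil+d
\]
measurements of pixel means. Theorem~\ref{thm:upper} below turns the search into a model that learns every sharp task from scratch in time $O(q)$.

\begin{definition}[Deficit experiment]
Let $\eta\le1$ and $A=m\eta$. Draw the keys and $t\in\{1,\dots,m\}$ uniformly and independently. Train for time $\eta$ on each of $\D_{1,t},\dots,\D_{t-1,t}$, and then for time $S\ge1$ on $\D_t$. The \emph{recovery} is the expected value of $\gain_{\D_t}$ at the final weights. For noisy SGD, $\eta$ is the step size and $S$ is a multiple of it.
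\end{definition}

\noindent The learner may be designed with knowledge of $d,m,\eta$ and $S$. Put $\zeta=(3/4)^{d/2}$.

\begin{theorem}[Aging law]\label{thm:aging}
There is an absolute constant $c$ such that, for every model trained by Langevin diffusion or by the Metropolis algorithm as in Section~\ref{sec:prelim},
\[
\textup{recovery}\;\le\;\frac{6BS}{A}+\Theta_0^{\,c}\big(\eta S+(A+S)\zeta\big).
\]
\end{theorem}

\noindent The second term does not involve the number of parameters. For fixed $A$, $S$ and $\Theta_0$, it tends to zero as $m$ and $d$ grow. Once it is below $1/26$, a recovery of $1/2$ requires
\[
S\ge\frac{A}{13B}.
\]

The reason is as follows. Until it finds the key, the learner cannot tell the labels from noise. With noise for labels, the sequence of blurred tasks is fair, so Proposition~\ref{prop:budget} applies. Nothing marks the level $t$ at which the sequence stops, so the learner arrives there with little plasticity. Proposition~\ref{prop:speed} then keeps it from finding the key.

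SGD violates detailed balance through its finite steps and its minibatches. The violation costs a term that grows with $S$ but not with $A$.

\begin{theorem}[Aging law for noisy SGD]\label{thm:sgd}
There is an absolute constant $c$ such that, for every model trained by noisy SGD,
\[
\textup{recovery}\;\le\;\frac{12BS}{A}+\Theta^{c}\big(\eta S+(m+S)\sqrt\zeta\,\big).
\]
\end{theorem}

\noindent For large $d$, recovery thus takes time at least of order $\min\{A/B,\;\Theta^{-c}/\eta\}$. This is informative for small steps, the regime in which noisy SGD is modeled by a diffusion.

\section{The Cost of Recovery}\label{sec:upper}

A learner can ration its budget. It can repeat the binary search once every $S$ units of time, spending a little on each repetition.

\begin{theorem}\label{thm:upper}
There are absolute constants $C,c'$ with the following property. For all $d,m$ and $A\ge S\ge Cq$, there is a model with $2q+1$ weights, with a choice of $\beta$, $\lambda$ and Gaussian $Q_0$, such that
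\[
B\le Cq^2\,\frac AS\log A .
\]
Train it on any sequence of tasks for a total time between $0$ and $A$, and then for time $S$ on any sharp task. Its expected gain on that task is at least $1/2$.

This holds for the diffusion, and for noisy SGD with any batch size and $\eta\le A^{-c'}$. Apart from the batch size, the size of the learner is at most $CqA\log A$.
\end{theorem}

\noindent Taking $A=S=Cq$ and an empty history shows that sharp tasks are learnable from scratch in time $O(q)$. For general $A$, the two bounds meet.

\begin{corollary}\label{cor:sharp}
There is an integer $c''$ with the following property. Let $A$ be a large integer, and let $\eta=A^{-c''}$, $m=A/\eta$ and $d=\lceil30c''\log A\rceil$. Let $S$ be an integer with $\log^2A\le S\le A$. Among learners of size at most $A^2$, trained by the diffusion or by noisy SGD, the infimum $B^*$ of the budgets that achieve recovery $1/2$ satisfies
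\[
\frac{A}{25S}\;\le\;B^*\;\le\;O\Big(\frac AS\log^3A\Big).
\]
\end{corollary}

\noindent On this family, a polylogarithmic budget suffices to learn from scratch in time $O(\log A)$. With such a budget, recovery from the deficit takes time $A/\mathrm{polylog}(A)$.

\section{Short Inputs and Efficient Networks}\label{sec:io}

So far, a longer deficit needs a larger image. We now replace the image by a short program that computes its blocks.

We assume one-way functions and an indistinguishability obfuscator $\mathcal O$, both secure against polynomial-size circuits, with security parameter $d$. The obfuscator preserves the function computed by a circuit, and its outputs on equivalent circuits of equal size are computationally indistinguishable. See \cite{jls} for a construction. One-way functions give \emph{puncturable} pseudorandom functions \cite{sw}. A key punctured at $t$ evaluates the function everywhere except at $t$, and the value at $t$ remains pseudorandom given that key.

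Let $F_\kappa$ and $F'_{\kappa'}$ be such functions on $\{1,\dots,2^d\}$, with values in $\{\pm1\}^d$ and $\{\pm1\}^{2d}$. By including a random mask in $\kappa'$, we make each single value $F'_{\kappa'}(v)$ exactly uniform. The keys of the task are now $s_v=F_\kappa(v)$.

To sample an image from $\mu_j$, draw a fresh $\kappa'$ and obfuscate the following circuit, suitably padded. On input $v$, it computes $(\omega,\omega')=F'_{\kappa'}(v)$ and outputs the block with pixels
\[
X_{v,i}=\begin{cases}s_{v,i}&\text{if $v\le j$ and $\omega_i=1$},\\ \omega'_i&\text{otherwise.}\end{cases}
\]
The string $u$, the labels and the deficit experiment are as before, with $\kappa$ random. Inputs have length $\mathrm{poly}(d)$, independent of $m$. The pixel means still satisfy \eqref{eq:means}.

Call a sequence of learners \emph{efficient} if $\Theta$ and $1/\eta$ are polynomially bounded in $d$, and circuits of size $\mathrm{poly}(d,p)$ can sample $Q_0$ and evaluate $\ell_w$ and $\nabla\ell_w$ to $p$ bits of precision, for $\|w\|\le2^p$. The bounds $M,G,\Lambda$ are required on all input strings.

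\begin{theorem}\label{thm:io}
Assume indistinguishability obfuscation and one-way functions, as above.
\begin{enumerate}
\item An efficient noisy SGD learner reaches expected gain $1/2$ on every sharp task, from scratch, in time $O(d)$.
\item For every efficient noisy SGD learner, and all polynomially bounded $m$ and $S$,
\[
\textup{recovery}\;\le\;\frac{12BS}{A}+\Theta^c\eta S+d^{-\omega(1)} .
\]
\end{enumerate}
\end{theorem}

\section{Discussion and Open Problems}

The distance of \cite{apms} measures how much information separates two solutions. Reachability depends on a second quantity: how much of the Lagrangian the learner has left to spend. A deficit can leave the first quantity near zero and exhaust the second. Under detailed balance, the architecture can only choose when the budget is spent.

The results also separate two remedies. Shrinking and perturbing the weights at each step helps in practice \cite{ash,dohare}. But this is noisy SGD, so for small steps it obeys Theorem~\ref{thm:sgd}. Periodic re-initialization is different: applied to the from-scratch learner, it solves a sharp task within time $O(q)$ at any age. It does so by restoring the budget from outside.

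Three questions remain. First, SGD with large steps and anisotropic noise is far from detailed balance \cite{cs}, and we do not know the correct dependence on $\eta$ in Theorem~\ref{thm:sgd}. Second, Proposition~\ref{prop:speed} uses self-adjointness, so momentum needs a different argument. Third, one can measure how much the loss rises each time the blur on a natural dataset is reduced. This would test whether real deficits are close to fair.

\appendix
\section{Proofs}

We write $f\lesssim g$ if $f\le\Theta^{O(1)}g$. In the proof of Theorem~\ref{thm:aging}, $\Theta_0$ replaces $\Theta$. We write $w_-$ for the weights at the start of the current interval of length $\eta$.

We use Girsanov's theorem in the following form \cite{ls}. Take a diffusion with Lipschitz drift and noise $\sqrt{2\beta}\,dW$, and add a bounded adapted drift $e_r$. The KL divergence of the new path law from the old one is at most $\frac1{4\beta}\int\E\|e_r\|^2dr$, with the expectation under the new law.

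\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Let $\psi=\sqrt{dQ/d\pi_\D}$. By reversibility, $QK_S$ has density $K_S(\psi^2)$. This is at least $(K_S\psi)^2$ by Jensen's inequality. Hence
\[
1-\tfrac12H^2(Q,QK_S)=\int\psi\sqrt{K_S(\psi^2)}\,d\pi_\D\ge\langle\psi,K_S\psi\rangle\ge1-S\,\Pl_\D(Q).
\]
The last step is the spectral theorem together with $e^{-x}\ge1-x$.
\end{proof}

\begin{lemma}[Noisy SGD is a perturbed diffusion]\label{lem:perturb}
Run noisy SGD on any fixed sequence of tasks. Let $\F_r$ be generated by the path of the weights up to time $r$. During step $j$, put $e_r=\E[g_j\mid\F_r]-\nabla L_{\D(r)}(w_r)$. Then
\[
\E\|w_r-w_-\|^2\lesssim\eta,\qquad \E\|e_r\|^2\lesssim\eta .
\]
On any time interval of length $T$, the KL divergence of the path from that of the diffusion with the same starting law is $\lesssim\eta T$. None of these bounds depends on $b$.
\end{lemma}

\begin{proof}
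By the Gaussian transportation inequality \cite{talagrand}, we can couple $w_0$ with $Z_0\sim P$ so that $\E\|w_0-Z_0\|^2\le2\lambda^2\KL{Q_0}{P}$. Let $Z$ be the stationary process $dZ=-\gamma Z\,dr+\sqrt{2\beta}\,dW$, driven by the same noise. Its increments over time at most $\eta$ have mean square at most $2k\beta\eta$. The difference $Y=w-Z$ satisfies $\dot Y=-g_j-\gamma Y$. Hence $\gamma\|Y_r\|\le G+\gamma\|Y_0\|$ and $\|\dot Y\|\le2G+\gamma\|Y_0\|$. This proves the first bound.

Condition on the path before step $j$. Then $g_j$ has mean $\nabla L_{\D(r)}(w_-)$. Given $g_j$, the path during the step has divergence at most $\eta G^2/4\beta$ from the path with $g_j=0$. So the mutual information between $g_j$ and this path is at most $\eta G^2/4\beta$. Two laws on the ball of radius $G$ have means at most $2G\cdot\TV$ apart. Pinsker's inequality therefore gives
\[
\E\big\|\E[g_j\mid\F_r]-\nabla L_{\D(r)}(w_-)\big\|^2\le\frac{\eta G^4}{2\beta}.
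\]
With the first bound and the Lipschitz condition, this proves the second.

By the innovation theorem \cite{ls}, we have $dw=-(\nabla L_{\D(r)}(w)+\gamma w+e_r)\,dr+\sqrt{2\beta}\,d\widetilde W$ for an $\F_r$-Brownian motion $\widetilde W$. Since $\|e_r\|\le2G$, Girsanov's theorem gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Let $C(r)=C_\beta(\D(r);P,Q_r)$. Then $C(0)\le\beta B$ and $C(A)\ge0$.

When $\D^{j-1}$ is replaced by $\D^j$, the Lagrangian jumps by $\E_Q[L_{\D^j}-L_{\D^{j-1}}]$. The current law $Q$ is determined by $\D^1,\dots,\D^{j-1}$, and $L_\D$ is linear in $\D$. By fairness, the jump has mean zero. It remains to differentiate $C$ between jumps.

For Metropolis, let $\Phi(w,w')=Q_r(w)J_{\D(r)}(w,w')$. Detailed balance gives
\[
C'(r)=-\frac\beta2\sum_{w,w'}\big(\Phi(w,w')-\Phi(w',w)\big)\log\frac{\Phi(w,w')}{\Phi(w',w)}\le-4\beta\,\Pl_{\D(r)}(Q_r),
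\]
because $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$. For the diffusion, $C'(r)=-4\beta\,\Pl_{\D(r)}(Q_r)$ is the energy dissipation identity of the Fokker--Planck equation \cite{ags}. Integrating proves the first claim.

For noisy SGD, put $V=\nabla L_{\D(r)}+\beta\nabla\log(dQ_r/dP)$ and $\bar e(w)=\E[e_r\mid w_r=w]$. As in \cite{vw,bala}, the Fokker--Planck equation is $\partial_rQ_r=\nabla\cdot\big(Q_r(V+\bar e)\big)$. Inside a step, $Q_r$ is a Gaussian convolution with finite second moment. Its Fisher information is thus locally bounded, and the chain rule \cite{ags} applies:
\[
C'(r)=-\E_{Q_r}\langle V,V+\bar e\rangle\le-2\beta\,\Pl_{\D(r)}(Q_r)+\tfrac12\E\|e_r\|^2 .
\]
The KL term has no upward jump at the start of a step, since by Girsanov's theorem it grows by at most $hG^2/4\beta$ in time $h$. Integrate and apply Lemma~\ref{lem:perturb}.
\end{proof}

\begin{lemma}[The key is hidden]\label{lem:hidden}
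Let $j\le t$. Let $\phi$ be a random function of $x$, with values in the unit ball of a Hilbert space, that is independent of $s_t$ given the other keys. Then
\[
\E\,\big\|\E_{x\sim\mu_j}[\chi_{s_t}(u)\phi(x)]\big\|^2\le\zeta^2 .
\]
\end{lemma}

\begin{proof}
Let $\hat\phi_X(s)=\E_u[\chi_s(u)\phi(X,u)]$. By Jensen's inequality, the left side is at most $\E\|\hat\phi_X(s_t)\|^2$, where $X$ is a single image from $\mu_j$. Given $\phi$, $X$ and the other keys, each value of $s_t$ has probability at most $(3/4)^d$. Indeed, $X$ is independent of $s_t$ if $j<t$. If $j=t$, it contains one copy of each bit, correct with probability $3/4$. Finally, $\sum_s\|\hat\phi_X(s)\|^2\le1$ by Parseval's identity.
\end{proof}

Let $\bar\D_j$ be the task with $x\sim\mu_j$ and an independent uniform label. Averaging $\mu_j$ over $s_j$ gives $\mu_{j-1}$, so $\bar\D_1,\dots,\bar\D_m$ is fair. We call training on this sequence the \emph{null run}. It does not depend on $t$. Until it reaches $\bar\D_t$, its weights are independent of $s_t$ given the other keys.

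For fixed $t$, the labels contribute to the loss the term
\[
\Delta_j(w)=L_{\D_{j,t}}(w)-L_{\bar\D_j}(w)=\E_{\mu_j}\Big[\chi_{s_t}(u)\,\frac{\ell_w(x,1)-\ell_w(x,-1)}2\Big].
\]
Since $p_w(1|x)\,p_w(-1|x)\le1/4$, we have $L_{\bar\D_t}\ge\log2$. Therefore
\begin{equation}\label{eq:gain}
\gain_{\D_t}(w)\le|\Delta_t(w)|/\log2 .
\end{equation}
If $w$ is independent of $s_t$ given the other keys, Lemma~\ref{lem:hidden} gives
\begin{equation}\label{eq:small}
\E|\Delta_j(w)|\le M\zeta/2,\qquad \E\|\nabla\Delta_j(w)\|^2\le G^2\zeta^2 .
\end{equation}
The second bound applies to differentiable models. For these, $\nabla\Delta_j$ is also bounded by $G$ and $\Lambda$-Lipschitz.

\begin{lemma}[A step does not see the labels]\label{lem:step}
Let $j\le t$ and $\eta G^2\le2\beta$. Let $w_-$ be independent of $s_t$ given the other keys. Start from $w_-$ and run all or part of one step of noisy SGD, either on $\D_{j,t}$ or on $\bar\D_j$. The total variation distance between the two resulting laws, averaged over $w_-$ and the keys, is $O(\sqrt{b\zeta})$.
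\end{lemma}

\begin{proof}
After a common affine change of variables, the outcome at time $h\le\eta$ is $\xi+\frac1b\sum_{i\le b}a(x_i,y_i)$. Here $\xi\sim N(0,I)$, $a=-\alpha\nabla\ell_{w_-}$, and
\[
\alpha^2=\frac{\tanh(\gamma h/2)}{\gamma\beta}\le\frac{\eta}{2\beta}.
\]
Thus $\|a\|\le1$. Let $f,f_0$ be the densities of the two outcomes relative to $N(0,I)$.

Let $z=(\xi'+\mathrm i\xi'')/\sqrt2$, with $\xi',\xi''$ independent standard Gaussians. For real vectors $a,a'$,
\[
\E_\xi\big[e^{a\cdot\xi-\|a\|^2/2}\,e^{a'\cdot\xi-\|a'\|^2/2}\big]=e^{a\cdot a'}=\E_z\big[e^{a\cdot z}\,\overline{e^{a'\cdot z}}\big].
\]
Let $\varphi(z)$ and $\varphi_0(z)$ be the means of $e^{a(x,y)\cdot z/b}$ under $\D_{j,t}$ and $\bar\D_j$. Expanding the square, and using independence of the examples given the keys, we get
\[
4\,\TV^2\le\E_\xi(f-f_0)^2=\E_z|\varphi^b-\varphi_0^b|^2\le2b\,\E_z\big[|\varphi-\varphi_0|\,N^{2b}\big],
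\]
where $N=\max\{1,|\varphi|,|\varphi_0|\}$.

By Jensen's inequality, $\E_z|\varphi|^{4b}\le\E\,e^{4\,\mathrm{Re}(a\cdot z)}\le e^4$, and likewise for $\varphi_0$. So $\E_zN^{4b}\le1+2e^4$. Moreover, $\varphi-\varphi_0=\E_{\mu_j}[\chi_{s_t}(u)\phi(x)]$, where
\[
\phi(x)=\tfrac12\big(e^{a(x,1)\cdot z/b}-e^{a(x,-1)\cdot z/b}\big)
\]
has norm at most $\sqrt e$ in $L^2(z)$. Lemma~\ref{lem:hidden} gives $\E|\varphi-\varphi_0|^2\le e\zeta^2$. By the Cauchy--Schwarz inequality, $\E\,\TV^2=O(b\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:aging} and~\ref{thm:sgd}]
Let $\tau$ be uniform in $(0,A)$ and let $t=\lceil\tau/\eta\rceil$, which is uniform in $\{1,\dots,m\}$. At time $\tau$, the deficit experiment has been on the sharp task for at most $\eta$. Given $\tau$ and the keys, let $Q$ be the law of the null run at time $\tau$. Let $Q'$ and $Q''$ be the laws of the true run at time $\tau$ and at the end.

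Let $K$ be the kernel of training on $\D_t$ for the remaining time, which is at most $S$. For noisy SGD, let $K$ be the kernel of the diffusion instead. By \eqref{eq:hell}, the triangle inequality along $Q'',Q'K,QK,Q$, and Proposition~\ref{prop:speed},
\begin{equation}\label{eq:main}
\E_{Q''}\gain_{\D_t}\le2\,\E_Q\gain_{\D_t}+6H^2(Q'',Q'K)+6H^2(Q',Q)+12S\,\Pl_{\D_t}(Q).
\end{equation}
We show for each scheme that, on average over $\tau$ and the keys:
\begin{enumerate}
\item[(i)] $\E_Q\gain_{\D_t}\lesssim\zeta+\eta$;
\item[(ii)] $\Pl_{\D_t}(Q)\le2\,\Pl_{\bar\D_t}(Q)+\delta$, where $\delta\lesssim\zeta+\eta$;
\item[(iii)] $H^2(Q',Q)\lesssim A\zeta+\eta$, or $\lesssim m\sqrt\zeta$ for noisy SGD;
\item[(iv)] $H^2(Q'',Q'K)\lesssim\eta S$.
\end{enumerate}
Proposition~\ref{prop:budget} bounds the average of $\Pl_{\bar\D_t}(Q)$ by $B/4A$, or by $B/2A+\Theta^c\eta$ for noisy SGD. Inserting these bounds in \eqref{eq:main} proves both theorems.

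\emph{Diffusion.} Here $Q''=Q'K$, which gives (iv). Let $\widetilde Q$ be the law at time $\tau$ of the null run with the loss gradient switched off during level $t$. It does not depend on $s_t$. By Girsanov's theorem, $H^2(Q,\widetilde Q)\le\eta G^2/4\beta$. Apply \eqref{eq:hell} to the functions $\gain_{\D_t}$ and $\|\nabla\Delta_t\|^2/G^2$, and use \eqref{eq:gain} and \eqref{eq:small} under $\widetilde Q$. This gives (i), and shows that $\E_Q\|\nabla\Delta_t\|^2\lesssim\zeta+\eta$ on average. Then (ii) follows from
\begin{equation}\label{eq:fisher}
\Pl_{\D_t}(Q)\le2\,\Pl_{\bar\D_t}(Q)+\frac1{2\beta}\E_Q\|\nabla\Delta_t\|^2 .
\end{equation}
The drifts of the two runs differ by $\nabla\Delta_j$. Use \eqref{eq:small} for $j<t$, and the bound $G$ for $j=t$. By Girsanov's theorem, the average of $\KL{Q}{Q'}$ is at most $G^2(A\zeta^2+\eta)/4\beta$. This gives (iii).

\emph{Metropolis.} Again $Q''=Q'K$. Let $U_j(w)=\sum_{w'}|J_{\D_{j,t}}(w,w')-J_{\bar\D_j}(w,w')|$. The acceptance probability is a $1/\beta$-Lipschitz function of the loss difference, so
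\[
U_j(w)\le\min\Big\{1,\ \frac{|\Delta_j(w)|+\E_{w'\sim\Gamma(w,\cdot)}|\Delta_j(w')|}{\beta}\Big\}.
\]
If $w$ is independent of $s_t$ given the other keys, so is the proposal $w'$. Then $\E\,U_j(w)\le M\zeta/\beta$ by \eqref{eq:small}.

The two runs can be coupled so that they separate at rate $U_j$. Thus the average of $\TV(Q,Q')$ is at most $AM\zeta/\beta+\eta$, which gives (iii). With probability at least $1-\eta$, the null run makes no move between the start of level $t$ and time $\tau$. This gives (i), and shows that $\E_QU_t\le M\zeta/\beta+\eta$ on average. Finally, $(\sqrt x-\sqrt y)^2\le|x-y|$, so the formula for plasticity gives
\[
\Pl_{\D_t}(Q)\le2\,\Pl_{\bar\D_t}(Q)+4\,\E_QU_t ,
\]
which proves (ii).

\emph{Noisy SGD.} We may assume $\eta G^2\le2\beta$, since otherwise the claimed bound exceeds $1$. Lemma~\ref{lem:perturb} gives (iv). Couple the two runs step by step, and apply Lemma~\ref{lem:step} at the weights of the null run. This gives (iii). For (i) and (ii), note that \eqref{eq:small} holds at $w_-$, and that
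\begin{align*}
\|\nabla\Delta_t(w_\tau)\|&\le\|\nabla\Delta_t(w_-)\|+\Lambda\|w_\tau-w_-\|,\\
|\Delta_t(w_\tau)|&\le|\Delta_t(w_-)|+\tfrac12\|\nabla\Delta_t(w_-)\|^2+\tfrac{1+\Lambda}2\|w_\tau-w_-\|^2 .
\end{align*}
Now use Lemma~\ref{lem:perturb}, \eqref{eq:gain} and \eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The search of Section~\ref{sec:lower} reads $q$ pixel means, each in $\Sigma=\{0,\pm\frac12\}$. The address of each pixel is a function of the earlier answers, and the last $d$ answers are $s_t/2$. Extend the addresses arbitrarily to all sequences of answers in $\Sigma$.

Let $R$ be a large absolute constant, $T_0=30qR$ and $T=T_0(1+A/S)$. We first build a diffusion that recovers in time $T_0$ anywhere in $[0,T]$. We then slow it down.

\emph{The model.} The weights are a clock $z$ and registers $\theta_1,\dots,\theta_{2q}$, split into two banks of $q$. The auxiliary scalar functions below are nonnegative, piecewise polynomial and $C^2$. Their values and first two derivatives are bounded by absolute constants.

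Let $\sigma\le1$ equal $1$ within $1/8$ of $\Sigma$, and vanish at distance $1/5$ or more from $\Sigma$. Round registers to their nearest points of $\Sigma$. Let $\phi_i(x)$ be the pixel addressed by the rounded earlier registers of the bank of $\theta_i$, times the product of $\sigma$ over those registers. For bank $n\in\{1,2\}$, let $f_n(x)$ be $\chi_{\hat s}(u)$ times the product of $\sigma$ over the bank. Here $\hat s$ lists the signs of its last $d$ rounded registers, with $0$ read as $+1$. The factors $\sigma$ vanish wherever rounding jumps, so $\phi_i$ and $f_n$ are $C^2$ in the weights. Both lie in $[-1,1]$.

Cut the $z$-axis into intervals of length $R$. Assign them cyclically to $2q+2$ phases: write $\theta_1,\dots,\theta_q$; hand over; write $\theta_{q+1},\dots,\theta_{2q}$; hand over. Let $\omega_i(z)\le1$ be supported in the phases that write $\theta_i$, and equal $1$ on their middle thirds. Let $\Omega(z)\le1$ equal $0$ while bank $1$ is written and $1$ while bank $2$ is written. Choose these functions constant within distance $1$ of each phase boundary, with derivatives $O(1/R)$.

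Let $\rho(a)=a^2/2$ for $|a|\le3$. Let the wall $\rho_0$ be even, zero on $[-1,1]$, nondecreasing on $[0,\infty)$, and of slope $1$ on $[3/2,2]$. With $f=\Omega f_1+(1-\Omega)f_2$, define
\[
\ell_w(x,y)=-\log\frac{1+0.9\,yf(x)}2+\frac1{100}\sum_i\omega_i(z)\,\rho\big(\theta_i-\phi_i(x)\big)+\sum_i\rho_0(\theta_i).
\]
The last two terms are nonnegative, so $\sum_ye^{-\ell_w(x,y)}\le1$. Also $M,G,\Lambda=O(q)$.

Let $Z=1000T$, $\gamma=1/Z$ and $\beta=c_0/(q\log A)$, with $c_0$ a small constant. Thus $\lambda^2=\beta Z$. Let $Q_0$ have covariance $\beta I$ and mean $z=-Z$, $\theta=0$. Then $\KL{Q_0}{P}\le Z/2\beta+\frac k2\log Z$. This gives the stated budget.

\emph{The noise.} By the reflection principle and a union bound, the following holds with probability at least $0.99$. Each coordinate starts within $0.01$ of its mean. Also, each coordinate of $\sqrt{2\beta}\,W$ changes by at most $0.01$ on every subinterval of $[0,T]$ of length at most $T_0$. We work on this event.

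\emph{Behavior on arbitrary tasks.} While $|z+Z|\le3T$, weight decay pushes the clock forward at a speed in $[0.99,1.01]$. The loss exerts on it a force $O(1/R)$. So for large $R$, the drift of the clock stays in $[1/2,3/2]$ throughout $[0,T]$. The clock never falls back by more than $0.01$, and a cycle of phases lasts at most $12qR<T_0$. In time $T_0$, the clock advances by at least three cycles.

When $3/2\le|\theta_i|\le2$, the forces acting through $\sigma$ vanish. The other forces on $\theta_i$ point inward, and the wall has unit strength. So all registers stay in $[-2,2]$, where $\rho$ is evaluated only in its quadratic range. Noise and weight decay together move a register by at most $0.012$ in time $T_0$.

\emph{Behavior on a sharp task.} Let $\theta_i^*\in\Sigma$ be the correct answer for register $i$. Consider a bank whose writing begins after the sharp task has started, and argue by induction on $i$. While $\theta_i$ is written, the earlier registers of the bank are within $1/8$ of their correct values. Hence $\E\phi_i=\theta_i^*$. The bank has weight zero in $f$, so the loss exerts on $\theta_i$ the force $-\nu(r)(\theta_i-\theta_i^*)$, where $\nu\ge\omega_i/100$ includes the wall.

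Over the phase, $\int\nu\,dr\ge R/500$, so the initial error contracts below $0.001$. In the solution of this linear equation, noise and weight decay are integrated against a monotone weight in $[0,1]$. Integrating by parts, they contribute at most $0.012$. Thus $\theta_i$ ends the phase within $0.02$ of $\theta_i^*$.

Since $\sigma'=\rho_0'=0$ within $1/8$ of $\Sigma$, the loss exerts no force on $\theta_i$ until it is next written. It therefore stays within $0.04$ of $\theta_i^*$, and rewriting keeps it within $1/8$. This completes the induction.

After time $T_0$ on the sharp task, both banks are correct. Then $f=\chi_{s_t}$, and the loss is at most $-\log0.95+\frac1{200}(13/8)^2<0.07$. The gain exceeds $0.89$.

\emph{Rescaling.} Multiply the weights, including their initial values, and $\lambda$ by $\sqrt{S/T_0}\ge1$, and let the model undo this factor. This multiplies all times by $S/T_0$, so $T_0$ becomes $S$ and $T$ becomes $A+S$. It leaves $B$ unchanged and does not increase $G$ or $\Lambda$. Now $\lambda^2=1000\beta(A+S)$, and the size is $O(qA\log A)$.

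By Lemma~\ref{lem:perturb}, noisy SGD has divergence at most $\eta A^{O(1)}$ from the diffusion over the whole run. For large $c'$, Pinsker's inequality transfers the conclusion to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $c$ work in both Theorems~\ref{thm:aging} and~\ref{thm:sgd}, and take $c''\ge\max\{c',2c+2\}$. Then $\sqrt\zeta\le A^{-2c''}$, so the error term in either theorem is at most $3/A$. Recovery $1/2$ forces $12BS/A\ge1/2-3/A$, which gives the lower bound. Since $q=O(\log A)$, Theorem~\ref{thm:upper} with $b=1$ gives the upper bound, with a learner of size at most $A^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:io}]
(1) The proof of Theorem~\ref{thm:upper} uses the images only through \eqref{eq:means}. Apply it with $2^d$ blocks and $A=S=O(d)$. The model reads a pixel by running the obfuscated circuit, and it is efficient.

(2) The proof of Theorem~\ref{thm:sgd} uses the law of the images in only two places: the mean-zero jumps in Proposition~\ref{prop:budget}, and Lemma~\ref{lem:hidden}. We show that both hold up to negligible errors.

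Fix $t$. Let $\mathcal H$ be a polynomial-length list of images from levels below $t$. Let $X$ be a further image from $\mu_t$ or from $\mu_{t-1}$. We change the triple $(\mathcal H,X,s_t)$ in two steps.

First, puncture $\kappa$ at $t$ in every circuit. In the circuit of $X$, also puncture $\kappa'$ at $t$, hardwire block $t$, and use the test $v<t$ for the other blocks. No circuit changes its function, so the change is undetectable by the security of $\mathcal O$.

Second, replace $s_t=F_\kappa(t)$, and the value $F'_{\kappa'}(t)$ used for $X$, by independent uniform strings. This is undetectable by punctured security.

In the resulting \emph{ideal} triple, $s_t$ affects $(\mathcal H,X)$ only through the hardwired block. For $\mu_t$, this block is a copy of $s_t$ with each bit correct independently with probability $3/4$. For $\mu_{t-1}$, it is independent of $s_t$. In both cases it is marginally uniform and independent of the rest of the circuits. Hence the two versions of $(\mathcal H,X)$ are computationally indistinguishable.

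The weights of the null run up to the start of level $t$ are computed efficiently from such a list $\mathcal H$ and independent randomness. Polynomial precision suffices, because each update is $(1+\Lambda)$-Lipschitz in the weights. The loss of these weights on $X$ is an efficient bounded statistic. So the mean jump of the Lagrangian at level $t$ is negligible.

Lemma~\ref{lem:hidden} was applied, at weights of the null run, to three functions $\phi$. These are the odd part in $y$ of the loss, its gradient, and the exponential function in Lemma~\ref{lem:step}. For each of them, $\langle\phi(x),\phi(x')\rangle$ is efficiently computable. In the last case it is a combination of four terms $e^{a\cdot a'/b^2}$. With $u,u'$ independent and uniform,
\[
\E\|\hat\phi_X(s_t)\|^2=\E\big[\chi_{s_t}(u)\,\chi_{s_t}(u')\,\langle\phi(X,u),\phi(X,u')\rangle\big].
\]
This is the mean of an efficient bounded statistic of $(\mathcal H,X,s_t)$. When $j<t$, we count the test image as part of $\mathcal H$. For the ideal triple, the proof of Lemma~\ref{lem:hidden} bounds the mean by $\zeta^2$. So for the real triple it is negligible.

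These errors are uniformly negligible in $j$, $t$ and the length of a partial step, since the worst choice can be given to the distinguisher as advice. In the proof of Theorem~\ref{thm:sgd}, they are only raised to fixed positive powers and multiplied by polynomial factors. The claim follows.
\end{proof}

\end{document}
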